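# Sub-sampled Hessians in Non-Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to build a second-order model of a loss when steps are measured in a general norm on $\mathbb R^d$. For gradients the answer is classical: accuracy $\gamma$ takes $O(\kappa/\gamma^2)$ samples, where $\kappa$ is the regularity constant that governs mirror descent. Euclidean Hessians cost only a logarithmic factor more, and sub-sampled Newton methods rest on this fact. For general regular norms, the known bounds ranged from about $\kappa/\gamma^2$ to $d/\gamma^2$. We close this gap up to a factor $\ln d$. The worst-case sample size is $\tilde\Theta(\sqrt{\kappa d}/\gamma^2)$, the geometric mean of the two. The upper bound holds for every norm. It yields a sampling scheme for cubic regularization, and it shows that the worst-case minimax regret for non-convex quadratic losses is $\tilde\Theta((\kappa d)^{1/4}\sqrt T)$. The lower bound applies to every estimator. In particular, there is a norm in which $O(\ln d)$ samples estimate any gradient, while diagonal Hessians require $\Omega(\sqrt d)$.

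## 1. Introduction

We are concerned with problems of the form

$$
\min_{x\in\mathbb R^d}\ \big[\,f(x):=\mathbb E_\xi f_\xi(x)\,\big], \tag{1}
$$

where the losses $f_\xi$ are twice differentiable and may be non-convex. Finite sums are a special case. In many learning problems, the natural measure of a step is an $\ell_p$, group or matrix norm $\|\cdot\|$. First-order methods adapt well to this. If the dual norm is $\kappa$-regular, then $O(\kappa/\gamma^2)$ samples estimate a gradient to accuracy $\gamma$ (Juditsky & Nemirovski, 2008). For the usual sparsity-inducing norms, $\kappa=O(\ln d)$.

Second-order methods also need curvature. Cubic regularization (Nesterov & Polyak, 2006; Cartis et al., 2011) takes the step that minimizes

$$
m(s):=g^\top s+\tfrac12 s^\top Bs+\tfrac{\sigma}{3}\|s\|^3, \tag{2}
$$

where $g$ and $B$ approximate the gradient and the Hessian. Kohler & Lucchi (2017) obtain both by sub-sampling. Their idea is that the Hessian error matters only through its action on the step, so a concentration inequality converts the step length into a sample size. They use the matrix Bernstein inequality, which is specific to the Euclidean norm. This leaves a basic question open:

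*If gradients can be sub-sampled at a nearly dimension-free cost in a given geometry, can Hessians? If not, how many samples do they need?*

A net argument shows that $O(d/\gamma^2)$ samples suffice. We know of no better bound for general regular norms, and of no lower bound polynomial in $d$ when $\kappa$ is logarithmic.

We answer the question with a concentration argument, and then choose sample sizes using the idea of Kohler & Lucchi. In the argument, we write the worst direction as an anchor plus a short step. At the anchor, the Hessian error behaves like a gradient error. The dimension enters only through the step, in proportion to its length. Shorter steps require more information about the anchor, and balancing the two costs gives the answer. Our contributions are as follows.

- We prove that $O\big(\sqrt{\kappa d\ln(ed/\kappa)}/\gamma^2\big)$ samples estimate a Hessian in every $\kappa$-regular geometry.
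- We derive a step-dependent sampling scheme under which cubic regularization finds approximate second-order critical points in any norm. We also obtain a regret bound for quadratic losses.
- For every $\kappa$ between $C\ln d$ and $d$, we construct a geometry in which $\Omega\big(\sqrt{\kappa d/\ln d}/\gamma^2\big)$ samples are necessary. This holds for estimating the Hessian, for finding negative curvature and for computing a useful cubic step.
- We show that polylogarithmic sample sizes already fail for an explicit mixed norm.

These results concern samples. We make no claim about running time, since minimizing (2) in a general norm can be intractable.

## 2. Related work

**Sampling gradients in normed spaces.** Uniform smoothness of a norm controls sums and martingales (Pisier, 1975; Pinelis, 1994; Juditsky & Nemirovski, 2008). The same property essentially determines the rates of mirror descent (Srebro et al., 2011). It does not say how the associated space of quadratic forms behaves.

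**Sampling Hessians.** In the Euclidean norm, $O(\ln d/\gamma^2)$ samples suffice (Tropp, 2012). This is the tool used by Kohler & Lucchi (2017) and Xu et al. (2020). Guédon et al. (2008) treat rank-one summands in uniformly convex spaces. For positive semidefinite summands of rank $r$, the contraction inequality of Maurer (2016) gives $O(\kappa r/\gamma^2)$, which is no better than a net at full rank. Lucchi & Kohler (2019) use nets for higher derivatives.

Talagrand (2014, §16.10) asked for a geometric proof of matrix concentration. The closest work to our upper bound is that of Bandeira et al. (2024), who use covering numbers to study $\ell_p$ balls with $p\ge2$. For Euclidean matrices their argument loses a factor $d^{1/4}$, up to logarithms. We obtain this exponent for every norm with polylogarithmic $\kappa$, and show that regularity alone cannot give a smaller one. We do not settle their question about Euclidean tensors.

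**Cubic regularization and quadratic losses.** Gratton & Toint (2023) analyze regularization methods in general norms with exact derivatives. Feldman (2016) showed that empirical risk minimization can need $\Omega(d)$ samples for convex losses; see also Carmon et al. (2023). His losses are not quadratic. For online quadratic losses on the Euclidean ball, the regret is $O(\sqrt{T\ln d})$ (Warmuth & Kuzmin, 2006). On a general ball, exponential weights gives $\tilde O(\sqrt{dT})$.

**Techniques.** Revealing a little information in order to shrink a covariance is the pinning idea used by Raghavendra & Tan (2012) and Eldan (2020). Christiano (2014) used the log-determinant of a moment matrix as a potential in online learning. Our hard norm comes from a random polytope in the style of Gluskin (1981), and its codewords play a role similar to those of Feldman (2016). The mixed-norm example adapts the link between codes and tensor products found by Briët et al. (2012).

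## 3. Formulation

### 3.1 Objective function

Let $K$ be the unit ball of $\|\cdot\|$, let $\|\cdot\|_*$ be the dual norm, and let $|\cdot|$ be the Euclidean norm. For a symmetric matrix $A$, write

$$
A[x]:=x^\top Ax,\qquad \|A\|:=\max_{u,v\in K}u^\top Av,\qquad \lambda(A):=\max_{x\in K}\,(-A[x]).
$$

Thus $\lambda(A)\ge0$ measures negative curvature. Since $u^\top Av=A[\frac{u+v}2]-A[\frac{u-v}2]$, we have

$$
\|A\|\le\lambda(A)+\lambda(-A). \tag{3}
$$

At a point $x$, we form the model (2) from i.i.d. samples $S_g$ and $S_B$:

$$
g:=\frac1{|S_g|}\sum_{\xi\in S_g}\nabla f_\xi(x),\qquad B:=\frac1{|S_B|}\sum_{\xi\in S_B}\nabla^2f_\xi(x).
$$

Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2 Algorithm

The step is unknown when the samples are drawn. We therefore sample for a trial length $\rho$, and halve $\rho$ when the step turns out to be shorter. The constants $L_2$ and $\Delta$ are defined in Assumption 3.

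> **Algorithm 1: Sub-sampled cubic regularization in the norm $\|\cdot\|$**
>
> **Input:** $x_0$, $\epsilon>0$, $\delta\in(0,1)$ and an integer $J\ge0$.
>
> Set $\sigma=15L_2$, $\rho_{\min}=\sqrt{\epsilon/(18L_2)}$, $\rho=2^J\rho_{\min}$ and $T=\lfloor\Delta/(L_2\rho_{\min}^3)\rfloor+J+1$.
>
> **For** $k=0,\dots,T-1$:
> 1. Draw fresh samples at $x_k$ of the sizes (8), with $\delta/(2T)$ in place of $\delta$.
> 2. Let $s_k$ be a global minimizer of the model $m_k$, and set $\ell_k=(-6m_k(s_k)/\sigma)^{1/3}$.
> 3. If $\ell_k\ge\rho$, set $x_{k+1}=x_k+s_k$.
> 4. Otherwise, if $\rho>\rho_{\min}$, set $x_{k+1}=x_k$ and halve $\rho$.
> 5. Otherwise, return $x_k+s_k$.

### 3.3 Exact model minimization

In a general norm, minimizers of (2) have no eigenvalue characterization. The following properties are enough for our analysis.

**Lemma 1 (Model minimizer).** *Let $s$ minimize (2), and put $\ell=(-6m(s)/\sigma)^{1/3}$. Then*

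$$
\|s\|\le\ell,\qquad \|g+Bs\|_*\le\sigma\ell^2,\qquad \lambda(B)\le\sigma\ell .
$$

## 4. Theoretical analysis

We first state the assumptions. We then give the concentration inequality and the sample sizes it implies, followed by the convergence guarantees. All proofs are in the Appendix.

### 4.1 Assumptions

**Assumption 2 (Regular geometry).** *There are $\kappa_+\in[1,\kappa]$ and a norm $\|\cdot\|_+$ such that, for all $a,b$,*

$$
\|a\|_*^2\le\|a\|_+^2\le\frac{\kappa}{\kappa_+}\|a\|_*^2, \tag{4}
$$

$$
\tfrac12\big(\|a+b\|_+^2+\|a-b\|_+^2\big)\le\|a\|_+^2+\kappa_+\|b\|_+^2. \tag{5}
$$

This is $\kappa$-regularity of the dual norm in the sense of Juditsky & Nemirovski (2008). For $p\ge2$, the $\ell_p$ norm satisfies (5) with $\kappa_+=p-1$ (Ball et al., 1994). By John's theorem, every norm satisfies Assumption 2 with $\kappa=d$. We may therefore assume $\kappa\le d$, and we define

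$$
\tau:=\sqrt{\kappa d\,\ln(ed/\kappa)} .
$$

**Assumption 3 (Continuity).** *For all $x,y,\xi$, we have $\|\nabla f_\xi(x)\|_*\le L_0$, $\|\nabla^2f_\xi(x)\|\le L_1$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|$. Moreover, $f(x_0)-\inf f\le\Delta$.*

We say that the model *agrees with $f$ at length $\rho$* if

$$
\|g-\nabla f(x)\|_*\le L_2\rho^2\qquad\text{and}\qquad\|B-\nabla^2f(x)\|\le L_2\rho. \tag{6}
$$

### 4.2 Sampling conditions

#### 4.2.1 Gradient sampling

The following bound is standard.

**Lemma 4 (Gradient deviation bound).** *Under Assumptions 2 and 3, with probability at least $1-\delta$,*

$$
\|g-\nabla f(x)\|_*\le L_0\,\frac{2\sqrt\kappa+\sqrt{2\ln(1/\delta)}}{\sqrt{|S_g|}} .
$$

#### 4.2.2 Hessian sampling

Our main upper bound takes the place of matrix concentration.

> **Theorem 5 (Concentration of quadratic forms).** *Let Assumption 2 hold, and let $\zeta_1,\dots,\zeta_T$ be independent uniform signs. Let $A_t$ be a symmetric matrix determined by $\zeta_1,\dots,\zeta_{t-1}$. Then*
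> $$
> \mathbb E\max_{x\in K}\sum_{t=1}^T\zeta_tA_t[x]\ \le\ 9\Big(\tau\sum_{t=1}^T\mathbb E\|A_t\|^2\Big)^{1/2}. \tag{7}
> $$

To see where $\tau$ comes from, fix a step length $\eta$. About $\kappa/\eta^2$ bits of information on the maximizer reduce its standard deviation to $\eta$ along every dual unit vector. Its conditional mean then serves as the anchor. The remaining step contributes about $\eta^2d$ to the squared bound. The two costs balance at $\sqrt{\kappa d}$.

**Lemma 6 (Hessian deviation bound).** *Under Assumptions 2 and 3, with probability at least $1-\delta$,*

$$
\|B-\nabla^2f(x)\|\le L_1\,\frac{36\sqrt\tau+\sqrt{2\ln(1/\delta)}}{\sqrt{|S_B|}} .
$$

Solving the two deviation bounds for the sample sizes gives the sampling scheme.

> **Theorem 7 (Sampling scheme).** *Under Assumptions 2 and 3, condition (6) holds with probability at least $1-2\delta$ for*
> $$
> |S_g|=\left\lceil\frac{L_0^2\big(2\sqrt\kappa+\sqrt{2\ln(1/\delta)}\big)^2}{L_2^2\rho^4}\right\rceil,\qquad
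> |S_B|=\left\lceil\frac{L_1^2\big(36\sqrt\tau+\sqrt{2\ln(1/\delta)}\big)^2}{L_2^2\rho^2}\right\rceil. \tag{8}
> $$

### 4.3 Convergence analysis

#### 4.3.1 Worst-case complexity

> **Theorem 8 (Second-order critical points).** *Under Assumptions 2 and 3, with probability at least $1-\delta$, Algorithm 1 returns a point $y$ with*
> $$
> \|\nabla f(y)\|_*\le\epsilon,\qquad\lambda(\nabla^2f(y))\le5\sqrt{L_2\epsilon}.
> $$
> *It takes $O(1+J+\Delta\sqrt{L_2}\,\epsilon^{-3/2})$ iterations.*

For fixed $J,L_0,L_1,L_2$ and $\Delta$, the method uses $\tilde O(\kappa\,\epsilon^{-7/2})$ gradients and $\tilde O(\sqrt{\kappa d}\,\epsilon^{-5/2})$ Hessians.

#### 4.3.2 Online quadratic losses

Because Theorem 5 allows adaptively chosen matrices, it also applies to online learning. In each round, a learner chooses a distribution on $K$. An adversary then chooses a symmetric $A_t$ with $\|A_t\|\le1$, and the learner pays the expectation of $A_t[x]$. Regret is measured against the best fixed $x\in K$.

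> **Theorem 9 (Regret).** *Under Assumption 2, the minimax regret over $T$ rounds is at most $18\sqrt{\tau T}$.*

## 5. Lower bounds

### 5.1 Hard geometries

We call symmetric matrices $A_1,\dots,A_n$ *shattered* if $\|A_i\|\le1$ for all $i$ and, for each $w\in\{0,1\}^n$, some $z\in K$ satisfies $A_i[z]=w_i$ for all $i$.

> **Theorem 10 (Extremal geometry).** *Let $d\ge2$, $C\ln d\le\kappa\le d$ and $r\in\{1,\dots,d\}$. There is a norm on $\mathbb R^d$ satisfying Assumption 2 that shatters*
> $$
> n\ \ge\ c\,\min\Big\{\frac{\kappa r}{\ln d},\ \sqrt{\frac{\kappa d}{\ln d}}\Big\}
> $$
> *coordinate projections, each of rank at most $r$.*

This norm is random. A weaker separation holds for an explicit one. Partition the coordinates into groups $x_{(1)},x_{(2)},\dots$, and set $\|x\|^2=\sum_j\|x_{(j)}\|_1^2$. Assumption 2 holds with $\kappa=O(\ln d)$, as one sees by replacing $\ell_\infty$ with $\ell_{2+2\ln d}$ in the dual norm.

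> **Theorem 11 (Mixed norm).** *For infinitely many $d$ and suitable partitions, this norm shatters at least $\exp\big(c(\ln\ln d)^2/\ln\ln\ln d\big)$ matrices. This exceeds every power of $\ln d$.*

### 5.2 Results

> **Theorem 12 (Necessary sample sizes).** *Let $A_1,\dots,A_n$ be shattered.*
>
> **(a)** *For any set of at most $n/2$ of these matrices, there is a $z\in K$ at which all their quadratic forms vanish, although $\frac1n\sum_iA_i[z]\ge\frac12$.*
>
> **(b)** *Let $n\ge1000$, $0<\gamma\le1/16$ and $N\le10^{-6}n/\gamma^2$. A procedure observes $N$ i.i.d. matrices with mean $H$ and attempts one of the following tasks:*
> 1. *find $z\in K$ with $H[z]\le-2\gamma$;*
> 2. *find a symmetric $B$ with $\|B-H\|\le\gamma$;*
> 3. *for a given $\sigma>0$, find a step that attains more than one eighth of the optimal decrease of $\frac12H[s]+\frac\sigma3\|s\|^3$.*
>
> *For every such procedure, there is a distribution on $\{\pm A_1,\dots,\pm A_n\}$ with $4\gamma\le\lambda(H)\le16\gamma$ on which it fails with probability at least $4/5$.*
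>
> **(c)** *For $T\ge n$, the minimax regret is at least $\frac14\sqrt{nT}$.*

Take $r=d$ in Theorem 10, with $d$ sufficiently large. Together with Lemma 6, part (b) shows that the worst-case sample complexity of estimating a Hessian with $L_1=1$ lies between

$$
c\,\frac{\sqrt{\kappa d/\ln d}}{\gamma^2}\qquad\text{and}\qquad C\,\frac{\sqrt{\kappa d\ln d}}{\gamma^2}. \tag{9}
$$

Part (c) matches Theorem 9 up to a factor $O(\sqrt{\ln d})$.

In the third task, the optimal step has length $\lambda(H)/\sigma=\Theta(\gamma/\sigma)$. So the dependence of $|S_B|$ on the step length in (8) is also necessary. For the projections of Theorem 10, the matrices $\pm A_i$ are the Hessians at the origin of $\pm(1-e^{-|A_ix|^2/2})$. These losses satisfy Assumption 3 with absolute constants, because $|A_ix|\le\|x\|$. This lower bound concerns a single step, and we do not claim that the total sample count of Algorithm 1 is optimal.

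Part (a) applies to the convex least-squares losses $|A_ix|^2$. With $\kappa=O(\ln d)$ and fewer than $c\sqrt d$ samples, some empirical risk minimizer over $K$ has excess risk at least $1/2$. No choice or reweighting of the samples prevents this.

## 6. Conclusion

Gradient concentration does not imply Hessian concentration at a comparable rate. Up to a logarithm, the worst-case Hessian sample size is the geometric mean of the dimension and the regularity constant. The same quantity governs the sample cost of a cubic step and the regret for quadratic losses. Three questions remain: closing the logarithmic gap in (9), treating $\kappa$ below $\ln d$, and finding the exact rates for particular norms such as $\ell_p$ with $1<p<2$ and the nuclear norm.

## A. Appendix

### A.1 Concentration inequalities and sampling schemes

We use Pinsker's inequality in the form

$$
\mathrm{kl}(p,p'):=p\ln\frac p{p'}+(1-p)\ln\frac{1-p}{1-p'}\ \ge\ 2(p-p')^2. \tag{10}
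$$

We also use the following consequence of symmetrization and McDiarmid's inequality. Let $Y_1,\dots,Y_N$ be i.i.d. elements of a finite-dimensional normed space, each of norm at most $L$. With probability at least $1-\delta$,

$$
\Big\|\frac1N\sum_iY_i-\mathbb EY_1\Big\|\le\frac2N\,\mathbb E\Big\|\sum_i\zeta_iY_i\Big\|+L\sqrt{\frac{2\ln(1/\delta)}N}. \tag{11}
$$

#### A.1.1 Gradient sampling

Both parts of the next lemma are classical. We prove them to fix the constants.

**Lemma 13.** *Let Assumption 2 hold.*

*(i) For fixed vectors $a_i$, we have $\mathbb E\|\sum_i\zeta_ia_i\|_*^2\le\kappa\sum_i\|a_i\|_*^2$.*

*(ii) Every $K$-valued martingale $(\mu_j)$ on a finite probability space satisfies $\sum_j\mathbb E\|\mu_{j+1}-\mu_j\|^2\le\kappa$.*

*Proof:* Part (i) follows by applying (5) to one sign at a time and then using (4).

For (ii), put $h=\frac12\|\cdot\|_+^2$. By (5), the function $t\mapsto h(a+tb)-\frac{\kappa_+}2t^2\|b\|_+^2$ is concave. Since $h$ is convex, it is therefore differentiable along lines. For $x\in\partial h(a)$, we obtain

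$$
h(a+b)\le h(a)+x^\top b+\tfrac\kappa2\|b\|_*^2 .
$$

Let $h^*$ be the convex conjugate, and take $a\in\partial h^*(x)$. Then

$$
h^*(y)\ge\sup_b\big\{y^\top(a+b)-h(a)-x^\top b-\tfrac\kappa2\|b\|_*^2\big\}
=h^*(x)+a^\top(y-x)+\tfrac1{2\kappa}\|y-x\|^2 .
$$

Set $x=\mu_j$ and $y=\mu_{j+1}$, take expectations and sum over $j$. The linear terms vanish, and $0\le h^*\le\frac12$ on $K$ by (4). ∎

***Proof of Lemma 4:*** Condition on the sample, and insert Lemma 13(i) into (11). ∎

#### A.1.2 Hessian sampling

***Proof of Theorem 5:*** For each point of $\Omega=\{\pm1\}^T$, choose a maximizer $X\in K$ in (7). Put

$$
\Lambda=\ln(ed/\kappa),\qquad\eta^2=\sqrt{\kappa/(d\Lambda)} .
$$

Since $1\le\Lambda\le d/\kappa$, we have $1\le\eta^{-2}\le d/\kappa$. Consequently,

$$
\kappa\le\kappa/\eta^2=\tau,\qquad\eta^2d\ln(1+\eta^{-2})\le\eta^2d\Lambda=\tau. \tag{12}
$$

**Step 1: a tree of anchors.** We build a tree whose nodes are non-empty subsets of $\Omega$, with root $\Omega$. Write $P(v)$ for the probability of a node $v$, and $\mathbb E_v$ for expectation conditional on $v$. Let $\mu_v\in K$ and $\Sigma_v$ be the conditional mean and covariance of $X$. There are three kinds of node.

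- If some $a$ with $\|a\|_*\le1$ has $a^\top\Sigma_va>\eta^2$, then $v$ is a *probing node*. Fix such an $a$. Split $v$ by the value of $Y$, the integer nearest to $a^\top(X-\mu_v)/\eta$.
- Otherwise, if fewer than $T$ signs have been read on the path to $v$, then $v$ is a *reading node*. Split it by the next sign $\zeta_t$. It may have only one child.
- Otherwise, $v$ is a leaf.

Given $Y$, the variable $a^\top X$ lies in an interval of length $\eta$, so its conditional variance is at most $\eta^2/4$. Hence every probing node has at least two children, and the tree is finite. The leaves are single points. For each $t$, the nodes that read $\zeta_t$ partition $\Omega$, and $A_t$ is constant on each of them. We denote this constant by $A_v$.

Let $v'$ be the random child of $v$, and put $u_v=\mathbb E_v\|\mu_{v'}-\mu_v\|^2$. Along a random path, the means form a martingale in $K$. Lemma 13(ii) gives

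$$
\sum_vP(v)\,u_v\le\kappa. \tag{13}
$$

**Step 2: probing reveals little about the signs.** Let $\mathcal H_v$ be the Shannon entropy of the split at $v$. At a probing node, put $\nu=a^\top\Sigma_va>\eta^2$. The law of total variance gives

$$
u_v\ge\mathbb E_v\big(a^\top(\mu_{v'}-\mu_v)\big)^2\ge\nu-\eta^2/4\ge\tfrac34\nu .
$$

Rounding to the nearest integer at most doubles an absolute value, so $\mathbb E_vY^2\le4\nu/\eta^2$. We compare the law of $Y$ with the distribution proportional to $e^{-j^2}$ on $\mathbb Z$, whose normalizing constant is less than $e$. Gibbs' inequality yields

$$
\mathcal H_v\le\mathbb E_vY^2+1\le\frac{5\nu}{\eta^2}\le\frac{20\,u_v}{3\eta^2}.
$$

The chain rule gives $\sum_vP(v)\mathcal H_v=T\ln2$, and the reading nodes have total probability $T$. Therefore

$$
\sum_{v\text{ reading}}P(v)(\ln2-\mathcal H_v)=\sum_{v\text{ probing}}P(v)\mathcal H_v .
$$

At a reading node, put $\beta_v=\mathbb E_v\zeta_t$. By (10), $\ln2-\mathcal H_v\ge\beta_v^2/2$. Combining this with (12) and (13), we get

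$$
\sum_{v\text{ reading}}P(v)\,\beta_v^2\le\tfrac{40}3\tau. \tag{14}
$$

**Step 3: a potential for the step.** Put $\Gamma=\mathbb EXX^\top$ and $M_v=\Sigma_v+\eta^2\Gamma$. Inverses and determinants are taken on the span of the values of $X$, where $\Gamma$ is positive definite.

At a node $v$, let $Z=X-\mu_v$ be the step from the anchor, and put $\widetilde M_{v'}=\mathbb E_{v'}ZZ^\top+\eta^2\Gamma$. Then $M_{v'}\preceq\widetilde M_{v'}$ and $\mathbb E_v\widetilde M_{v'}=M_v$. Since $\ln\det$ is monotone and concave,

$$
\phi_v:=\ln\det M_v-\mathbb E_v\ln\det M_{v'}\ \ge\ \ln\det M_v-\mathbb E_v\ln\det\widetilde M_{v'}\ \ge\ 0 .
$$

The covariance is at most $\Gamma$ at the root and is zero at the leaves. Telescoping gives

$$
\sum_vP(v)\,\phi_v\le d\ln(1+\eta^{-2}).
$$

At a reading node, define

$$
D_v=\mathbb E_v\big[(\zeta_t-\beta_v)ZZ^\top\big],\qquad\widehat D_v=M_v^{-1/2}D_vM_v^{-1/2}.
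$$

Let $p$ be the conditional probability that $\zeta_t=1$. If $p\in\{0,1\}$, then $D_v=0$. Otherwise $D_v=2p(1-p)(\widetilde M_+-\widetilde M_-)$, where $\pm$ labels the two children. It follows that

$$
\widetilde M_+=M_v+\frac{D_v}{2p},\qquad\widetilde M_-=M_v-\frac{D_v}{2(1-p)} .
$$

Both matrices are positive definite, so every eigenvalue $y_j$ of $\widehat D_v$ satisfies $0<p+y_j/2<1$. By (10),

$$
\phi_v\ge\sum_j\mathrm{kl}(p,\,p+y_j/2)\ge\tfrac12\|\widehat D_v\|_F^2 .
$$

Together with (12), this gives

$$
\eta^2\sum_{v\text{ reading}}P(v)\,\|\widehat D_v\|_F^2\le2\tau. \tag{15}
$$

**Step 4: the step is short.** At a reading node, $a^\top M_va\le2\eta^2\|a\|_*^2$ for every $a$. Taking $a=A_vx$ gives

$$
x^\top A_vM_vA_vx\le2\eta^2\|A_v\|^2\qquad\text{for all }x\in K.
$$

Moreover, $M_v\preceq\mathbb E_vXX^\top+\eta^2\,\mathbb EXX^\top$. Hence

$$
\|M_v^{1/2}A_vM_v^{1/2}\|_F^2=\operatorname{tr}(A_vM_vA_vM_v)\le2\eta^2(1+\eta^2)\|A_v\|^2\le4\eta^2\|A_v\|^2. \tag{16}
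$$

**Step 5: expansion around the anchor.** At a reading node, substituting $X=\mu_v+Z$ gives

$$
\mathbb E_v\,\zeta_tA_v[X]=\beta_v\,\mathbb E_vA_v[X]+2\mu_v^\top A_v\,\mathbb E_v[(\zeta_t-\beta_v)Z]+\operatorname{tr}(A_vD_v).
$$

The vector $\mathbb E_v[(\zeta_t-\beta_v)Z]$ equals $\mathbb E_v[(\zeta_t-\beta_v)(\mu_{v'}-\mu_v)]$, so its norm is at most $\sqrt{u_v}$. We bound the trace by Cauchy–Schwarz and (16). The result is

$$
\mathbb E_v\,\zeta_tA_v[X]\le\|A_v\|\big(|\beta_v|+2\sqrt{u_v}+2\eta\|\widehat D_v\|_F\big).
$$

Multiply by $P(v)$ and sum over the reading nodes. The left side becomes the left side of (7). Put $V=\sum_t\mathbb E\|A_t\|^2$, which equals $\sum_{v\text{ reading}}P(v)\|A_v\|^2$. By Cauchy–Schwarz and (12)–(15), the right side is at most

$$
\big(\sqrt{40/3}+2+2\sqrt2\big)\sqrt{\tau V}\le9\sqrt{\tau V}. \qquad ∎
$$

***Proof of Lemma 6 and Theorem 7:*** Condition on the sampled Hessians $H_1,\dots,H_N$. By (3) and Theorem 5,

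$$
\mathbb E\Big\|\sum_i\zeta_iH_i\Big\|\le18L_1\sqrt{\tau N}.
$$

Lemma 6 now follows from (11). Inserting the sizes (8) into Lemmas 4 and 6 and taking a union bound gives Theorem 7. ∎

### A.2 Convergence analysis

***Proof of Lemma 1:*** Differentiating $t\mapsto m(ts)$ at $t=1$ gives $g^\top s+B[s]+\sigma\|s\|^3=0$. Also, $m(s)\le m(-s)$ gives $g^\top s\le0$. Hence

$$
m(s)=\tfrac12g^\top s-\tfrac\sigma6\|s\|^3\le-\tfrac\sigma6\|s\|^3,
$$

which is the first claim.

For $v\in K$ and $t>0$, we have $m(s+tv)\ge m(s)$ and $\|s+tv\|\le\|s\|+t$. Letting $t\to0$ gives $-(g+Bs)^\top v\le\sigma\|s\|^2$. This proves the second claim.

If $\lambda=\lambda(B)>0$, choose a unit vector $v$ with $B[v]=-\lambda$ and $g^\top v\le0$. Then $m(s)\le m(\lambda v/\sigma)\le-\lambda^3/(6\sigma^2)$, which is the third claim. ∎

***Proof of Theorem 8:*** The samples are fresh in each iteration. By Theorem 7 and a union bound, (6) holds in every iteration with probability at least $1-\delta$. We work on this event.

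Suppose that $\ell_k\ge\rho$. Taylor's theorem, (6) and Lemma 1 give

$$
\begin{aligned}
f(x_k+s_k)-f(x_k)&\le m_k(s_k)+L_2\rho^2\|s_k\|+\tfrac12L_2\rho\|s_k\|^2+\big(\tfrac{L_2}6-\tfrac\sigma3\big)\|s_k\|^3\\
&\le\big(-\tfrac{15}6+\tfrac32\big)L_2\ell_k^3\ \le\ -L_2\rho_{\min}^3 .
\end{aligned}
$$

Thus at most $\lfloor\Delta/(L_2\rho_{\min}^3)\rfloor$ steps are accepted. There are at most $J$ halvings, so the algorithm returns within $T$ iterations.

When it returns $y=x_k+s_k$, we have $\|s_k\|\le\ell_k<\rho=\rho_{\min}$. Adding the Taylor remainder, the sampling errors and the bounds of Lemma 1 gives

$$
\|\nabla f(y)\|_*\le\big(\tfrac12+1+1+15\big)L_2\rho^2\le\epsilon,
$$

$$
\lambda(\nabla^2f(y))\le(1+1+15)L_2\rho\le5\sqrt{L_2\epsilon}. \qquad ∎
$$

***Proof of Theorem 9:*** For compact action sets and a continuous loss, the minimax regret of a randomized learner is at most twice the sequential Rademacher complexity (Rakhlin et al., 2010). Here, that complexity is the supremum of the left side of (7) over all predictable sequences with $\|A_t\|\le1$. Theorem 5 bounds it by $9\sqrt{\tau T}$. ∎

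### A.3 Lower bounds

#### A.3.1 The extremal geometry

We first build a norm on $\mathbb R^{m\times m}$, where $|\cdot|$ denotes the Frobenius norm. For $w\in\{0,1\}^m$, define $z_w$ by

$$
(z_w)_{ij}=w_i\,\zeta_{w,i,j}/\sqrt m,\qquad\zeta_{w,i,j}\in\{\pm1\}.
$$

Row $i$ of $z_w$ has squared length $w_i$. The signs will hide $w$ from linear functionals.

**Lemma 14 (Few large correlations).** *The signs can be chosen so that, for every $a$, fewer than $m$ strings $w$ satisfy $|\langle a,z_w\rangle|>3|a|$.*

*Proof:* Choose the signs independently and uniformly. If the claim fails, then some sum $y=\sum\pm z_w$ over $m$ distinct strings has $|y|>3m$.

Fix one such sum. Its $m^2$ entries are independent and $1$-sub-Gaussian, so each satisfies $\mathbb Ee^{y_{ij}^2/4}\le\sqrt2$. Markov's inequality gives

$$
\mathbb P(|y|>3m)\le2^{m^2/2}e^{-9m^2/4}.
$$

There are at most $2^{m^2+m}\le2^{2m^2}$ such sums. Since $\frac52\ln2<\frac94$, the total failure probability is less than one. ∎

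Fix such signs, and let $K_0$ be the convex hull of the Frobenius unit ball and the points $\pm z_w$. The corresponding dual norm is

$$
\|a\|_\circ=\max\big\{|a|,\ \max_w|\langle a,z_w\rangle|\big\}.
$$

This maximum runs over $2^m$ strings, but by Lemma 14 only $O(m)$ of them matter near any given point.

**Lemma 15 (Smooth renorming).** *There is a norm with $\|a\|_\Psi\le\|a\|_\circ\le7\|a\|_\Psi$ that satisfies (5) with constant $Cp$, where $p=2+2\ln m$.*

*Proof:* Define the even convex function

$$
\Psi(a)=|a|^2+\Big(\sum_w\big(|\langle a,z_w\rangle|-6\big)_+^p\Big)^{2/p},
$$

and let $\|\cdot\|_\Psi$ be the norm with unit ball $\{\Psi\le1\}$. If $\|a\|_\circ\le1$, then $\Psi(a)\le1$. Conversely, if $\Psi(a)\le1$, then $|a|\le1$ and $\|a\|_\circ\le7$. This proves the norm comparison, and also $|a|\le\|a\|_\Psi$. Convexity and $\Psi(0)=0$ give

$$
\|a\|_\Psi\le\max\{1,\Psi(a)\}. \tag{17}
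$$

*Smoothness of $\Psi$.* Let $|a|,|b|\le1$. Let $I$ be the set of strings for which $|\langle a+b,z_w\rangle|>6$ or $|\langle a-b,z_w\rangle|>6$. Lemma 14 gives $|I|\le2m$. For $w\in I$, put

$$
u_w=\operatorname{sign}(\langle a,z_w\rangle)\big(|\langle a,z_w\rangle|-6\big)_+,\qquad v_w=\langle b,z_w\rangle .
$$

The quantity $(|\langle a\pm b,z_w\rangle|-6)_+$ vanishes outside $I$, and is at most $|u_w\pm v_w|$ on $I$. Also, $\|v\|_p^2\le(2m)^{2/p}\|b\|_\circ^2\le e\|b\|_\circ^2$. Inequality (5) for $\ell_p$ therefore yields

$$
\tfrac12\big(\Psi(a+b)+\Psi(a-b)\big)\le\Psi(a)+ep\|b\|_\circ^2. \tag{18}
$$

*Smoothness of the norm.* The case $a=0$ of (5) is trivial, so by homogeneity we may assume $\|a\|_\Psi=1$. Then $\Psi(a)=1$. Put $t=\|b\|_\Psi$. If $t>1/4$, then $\|a\pm b\|_\Psi^2\le(1+t)^2\le1+9t^2$, and we are done. So assume $t\le1/4$.

Take $y\in\partial\Psi(a)$. Then $\langle y,a\rangle\ge1$, and $a$ maximizes $\langle y,\cdot\rangle$ over the unit ball. Write $b=\alpha a+b'$ with $\langle y,b'\rangle=0$. It follows that $|\alpha|\le t$ and $\|b'\|_\Psi\le2t$.

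Let $h$ satisfy $\langle y,h\rangle=0$ and $|h|\le1$. Convexity gives $\Psi(a-h)\ge1$, so (17) and (18) imply $\|a+h\|_\Psi\le1+2ep\|h\|_\circ^2$. We apply this with $h=\pm b'/(1\pm\alpha)$, for which $|h|\le2/3$, and multiply by $1\pm\alpha$. This gives

$$
\|a\pm b\|_\Psi\le1\pm\alpha+Cpt^2 .
$$

Both $\|a\pm b\|_\Psi$ and $1\pm\alpha$ lie in $[0,5/4]$, so

$$
\|a\pm b\|_\Psi^2\le(1\pm\alpha)^2+\tfrac52Cpt^2.
$$

Averaging over the two signs and using $\alpha^2\le t^2$ proves (5). ∎

***Proof of Theorem 10:*** For a sufficiently large absolute constant $C$, set

$$
k=\lfloor\kappa/(C\ln d)\rfloor,\qquad m=\min\{r,\lfloor\sqrt{d/k}\rfloor\}.
$$

Both are at least one. Split the coordinates into $k$ blocks of size $m\times m$, indexed by $1,\dots,k$, and a possibly empty remainder indexed by $0$. Let $K$ be the product of $k$ copies of $K_0$ and the Euclidean unit ball of the remainder. Its dual norm is

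$$
\|a\|_*=|a_0|+\sum_{j=1}^k\|a_j\|_\circ .
$$

Define

$$
\|a\|_+^2=49(k+1)\Big(|a_0|^2+\sum_{j=1}^k\|a_j\|_\Psi^2\Big).
$$

By Lemma 15, this norm satisfies (5) with $\kappa_+=O(\ln d)$. Lemma 15 and Cauchy–Schwarz also give

$$
\|a\|_*^2\le\|a\|_+^2\le49(k+1)\|a\|_*^2.
$$

Our choice of $C$ ensures $49(k+1)\kappa_+\le\kappa$, so Assumption 2 holds.

Let $A_1,\dots,A_n$ be the projections onto the $n=km$ rows of the blocks. Each has rank $m\le r$. Every row of every point of $K_0$ has Euclidean length at most one, so $\|A_i\|\le1$. Concatenating one point $z_w$ from each block realizes any pattern in $\{0,1\}^n$, so the projections are shattered. Finally, $n\ge\frac12\min\{kr,\sqrt{kd}\}$ and $k\ge\kappa/(2C\ln d)$. ∎

#### A.3.2 The mixed norm

***Proof of Theorem 11:*** Dvir & Gopi (2016) construct a two-server private information retrieval scheme for databases $w\in\{0,1\}^n$. After padding, its queries and answers have $t=\lceil\exp(C\sqrt{\ln n\ln\ln n})\rceil$ bits. It has the following properties.

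- For an index $i$ and randomness $\omega$, the user sends the query $q_j=q_j(i,\omega)$ to server $j\in\{1,2\}$.
- The law $\pi_j$ of $q_j$ does not depend on $i$.
- Server $j$ returns $a_j(w,q_j)$, and a $\{0,1\}$-valued function $R(i,\omega,a_1,a_2)$ of these answers equals $w_i$.

Index the coordinates by triples (server, query, answer), so that $d=2^{2t+1}$. Form one group for each pair (server, query). Let $x_1$ and $x_2$ be the parts of $x$ that belong to the two servers, and define

$$
\Phi_i(x,y)=\mathbb E_\omega\sum_{a,b}R(i,\omega,a,b)\,\frac{x_{1,q_1,a}\;y_{2,q_2,b}}{\sqrt{\pi_1(q_1)\pi_2(q_2)}} .
$$

Cauchy–Schwarz over $\omega$ gives $|\Phi_i(x,y)|\le\|x_1\|\,\|y_2\|$. Define the symmetric matrix $A_i$ by $x^\top A_iy=\Phi_i(x,y)+\Phi_i(y,x)$. Since $\|x\|^2=\|x_1\|^2+\|x_2\|^2$, we have $\|A_i\|\le1$.

Given $w$, let $z$ have the entry $\sqrt{\pi_j(q)/2}$ at each position $(j,q,a_j(w,q))$, and zeros elsewhere. Then $\|z\|=1$ and $A_i[z]=w_i$ for all $i$. Finally, $\ln\ln d=\Theta(\sqrt{\ln n\ln\ln n})$, which gives the stated bound on $n$. ∎

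#### A.3.3 Sample size and regret

***Proof of Theorem 12:***

**(a)** Take $w_i=0$ on the chosen set and $w_i=1$ elsewhere.

**(b)** Put $\beta=16\gamma$, and draw $\theta$ uniformly from $\{\pm1\}^n$. A sample is $yA_i$, where $i$ is uniform and $y$ is a sign with mean $\beta\theta_i$. We may reveal $(i,y)$ to the procedure. The mean matrix is

$$
H=\frac\beta n\sum_i\theta_iA_i .
$$

Clearly $\lambda(H)\le16\gamma$. By Hoeffding's inequality, at least $n/4$ of the $\theta_i$ are negative, except with probability $e^{-n/8}$. In that case shattering gives $\lambda(H)\ge4\gamma$.

Given the samples, the $\theta_i$ are independent. Let $\nu_i$ be their conditional means. For fixed $\theta$, one sample has relative entropy at most $\beta^2$ from the uniform law on pairs $(i,y)$. Hence the mutual information between $\theta$ and the samples is at most $N\beta^2$. By (10),

$$
\sum_i\mathbb E\nu_i^2\le2N\beta^2 .
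$$

Let $z\in K$ be the output of any procedure, possibly randomized. Since $|A_i[z]|\le1$, the conditional mean and variance give

$$
\mathbb E\Big(\sum_i\theta_iA_i[z]\Big)^2\le n\sum_i\mathbb E\nu_i^2+n\le n(1+2N\beta^2).
$$

Markov's inequality now yields

$$
\mathbb P(H[z]\le-2\gamma)\le\frac{64(1+2N\beta^2)}n\le0.1 .
$$

So, with probability at least $4/5$, both $\lambda(H)\ge4\gamma$ and $H[z]>-2\gamma$. The same then holds for some fixed $\theta$. This settles the first task.

The other two tasks reduce to the first.

- If $\|B-H\|\le\gamma$, then a minimizer $z$ of $B[\cdot]$ over $K$ satisfies $H[z]\le-\lambda(H)+2\gamma\le-2\gamma$.
- Along a unit direction of curvature $-h<0$, the largest decrease of the cubic model is $h^3/(6\sigma^2)$. A step $s$ that attains more than one eighth of the optimal decrease therefore satisfies $H[s/\|s\|]<-\lambda(H)/2\le-2\gamma$.

**(c)** Present each $A_i$ in $j=\lfloor T/n\rfloor$ rounds with independent uniform signs, and use the zero matrix in the remaining rounds. Every learner has expected loss zero. Let $G_i$ be the sum of the signs attached to $A_i$. By shattering, the best point of $K$ has loss at most $\sum_i\min\{G_i,0\}$. Khintchine's inequality gives $\mathbb E|G_i|\ge\sqrt{j/2}$. The expected regret is therefore at least

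$$
\tfrac n2\sqrt{j/2}\ \ge\ \tfrac14\sqrt{nT}. \qquad ∎
$$
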